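# Dual variables in state constrained boundary control: lattice points and the loss of algebraic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete Lagrange multiplier and adjoint state for Neumann boundary control with state constraints in an interior subdomain. The problem is discretized by linear finite elements with nodal constraints, and it may be regularized by a virtual control with parameter $\varepsilon$. Suppose that the mesh is periodic near the subdomain and that the gap between optimal state and bound is piecewise analytic with transcendental zero set. We show that, for every $\theta>0$, at most $h^{-\theta}$ nodes are active if $h$ is small and $\varepsilon$ is zero or below a sufficiently high power of $h$. If the exact multiplier is a line measure with positive continuous density, the dual variables then converge with no algebraic order.

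For a class of planar problems with a curved contact line, we obtain polylogarithmic bounds for all $\varepsilon\le h^2$ and almost every translation of dyadic meshes. The class contains the test example of Krumbiegel, Meyer and Rösch. For these translations, its virtual control has exactly the order five that was observed but not explained. In the same class, the choice $\varepsilon=h^{1/2}$ restores an algebraic order for the dual variables.

*Mathematics Subject Classification.* 49M25, 65N30, 11P21.

*Key words and phrases.* Boundary control, state constraints, Lagrange multipliers, virtual control, finite elements, determinant method.

## 1. Introduction.

Let $\Omega'\subset\subset\Omega$ and $K=\overline{\Omega'}$. We are concerned with the problem

$$
\left.\begin{aligned}
\min\ &J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u-u_d\|_{L^2(\Gamma)}^2\\
&-\Delta y+y=f\ \text{ in }\Omega,\qquad \partial_ny=u+g\ \text{ on }\Gamma,\\
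&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }K.
\end{aligned}\right\}\tag{P}
$$

Krumbiegel, Meyer and Rösch [12] regularize (P) by a distributed virtual control $v_h$ and discretize it by linear finite elements. They prove the order $h|\log h|^{1/2}$ for control and state. This holds if the regularization parameter $\varepsilon$ is at most of size $(h|\log h|^{1/2})^{d+1}$, and also without regularization. In their test example the multiplier $\mu$ has an analytic density on a closed curve. There $\|v_h\|_{L^2(\Omega)}$ decays like $h^5$, one order faster than predicted, and the reason is left open.

We ask how many nodes carry the discrete multiplier $\mu_h$, and how fast $\mu_h$ and the adjoint state $p_h$ converge. A curve passes close to about $1/h$ nodes, so one expects a line measure to be spread over that many. On periodic meshes this is false, for an arithmetic reason. Since the control acts far from $K$, the nodal values of the discrete state near $K$ are samples of a smooth function. The active nodes are therefore lattice points lying almost exactly on a smooth perturbation of the contact set, and such points are rare.

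Little is known about the dual variables. For distributed control without control bounds, the adjoint state is a multiple of the control and inherits its error estimate, see [6]. Weak convergence of regularized multipliers is shown in [10]. Problems with finitely many control parameters and isolated contact points are treated in [13]. Regularization errors at fixed mesh size are estimated in [9], and our upper bound for $v_h$ is an inverse estimate in the same spirit. We know of no earlier bound on the size of the discrete active set along a contact curve, and of no result that excludes algebraic convergence of the dual variables.

We impose the state constraints in the nodes and write $A_h$ for the set of active nodes. Our results are the following.

1. Let $d\in\{2,3\}$, let the mesh be periodic near $K$, and let all contact points be transcendental (Definition 3.3). Let $\mu$ be a line measure with positive continuous density. For every $\theta>0$ there is an $N$ such that
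$$
\#A_h\le h^{-\theta},\qquad \|p-p_h\|_{L^2(\Omega)}\ge h^{\theta}\qquad\text{if }h\le 1/N,\ \ 0\le\varepsilon\le h^N. \tag{1.1}
$$

2. For the planar problems of Assumption 4.1, $\mu$ is unique and $p_h\to p$ if $\varepsilon\le h^2$. However, for almost every translation of a periodic mesh, all small dyadic $h$ and all $\varepsilon\le h^2$,
$$
\#A_h\le|\log h|^7,\qquad \|p-p_h\|_{L^2(\Omega)}\ge c|\log h|^{-14}. \tag{1.2}
$$
In this situation $\|v_h\|_{L^2(\Omega)}$ equals $\varepsilon^2/h$ up to logarithmic factors.

3. For the same planar problems and $\varepsilon=h^{1/2}$, the dual variables converge with a positive algebraic order on all quasi-uniform meshes.

In [12, Remark 5.5], regularization is justified by the needs of the solvers. The above results show that it also decides whether the dual variables have an order of convergence.

The proof of (1.1) uses the determinant method of Bombieri and Pila [3], see also [16]. The use of Weierstrass division in this method is due to Binyamini and Novikov [2], and points close to an analytic set are counted by Habegger [8]. These works treat fixed sets or finite-dimensional families, whereas our perturbations range over an infinite-dimensional set. We therefore prove the version that we need. The proof of (1.2) uses Kendall's averaging over translations [11]; see [5] for thin annuli.

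Section 2 collects basic estimates. The active nodes are counted in Section 3, and line multipliers in the plane are analyzed in Section 4. Section 5 returns to the example of [12]. The counting argument is deferred to Appendix A.

### 1.1. Assumptions and Notations.

The norms of $L^2(\Omega)$, $L^2(\Gamma)$ and $L^\infty(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_\Gamma$ and $\|\cdot\|_\infty$. We set $\langle\sigma,z\rangle=\int z\,d\sigma$ and identify integrable functions with measures. Further,
$$a(y,z)=(\nabla y,\nabla z)+(y,z),\qquad U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\},\qquad L=|\log h|.$$
Constants $c,C>0$ do not depend on $h$, on $\varepsilon$, or on translations of the mesh. The mesh size is always sufficiently small. The following assumptions hold throughout.

**ASSUMPTION 1.1.** *$\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $\Omega'$ is a Lipschitz domain. We have $\nu>0$, $y_d\in L^2(\Omega)$, $f\in C^\infty(\bar\Omega)$, $g,u_d\in H^1(\Gamma)$ and $y_c\in C^{0,1}(K)$. The state of some $\hat u\in U_{ad}\cap H^1(\Gamma)$ is strictly larger than $y_c$ on $K$.*

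**ASSUMPTION 1.2.** *The meshes $\mathcal T_h$ are uniformly shape regular, and all cell diameters lie between $ch$ and $Ch$.*

## 2. The state constrained problem and its discretization.

### 2.1. Known results.

Let $Y(u)$ be the state of $u$, let $S$ be the linear part of $Y$, and put $j(u)=J(Y(u),u)$. Let $G\varphi$ solve $-\Delta z+z=\varphi$, $\partial_nz=0$. The Galerkin approximations in the space $V_h$ of continuous piecewise linear functions are $Y_h$, $S_h$ and $G_h$. The trace space of $V_h$ is $U_h$.

We use the following facts from [12, Sections 2, 3.1 and 3.2]. Their proofs are not affected by $f,g,u_d$.

Problem (P) has a unique solution $(\bar y,\bar u)$, and $\bar u\in H^1(\Gamma)$. There are a finite measure $\mu\ge0$, supported in the contact set $\{x\in K:\bar y(x)=y_c(x)\}$, and an adjoint state $p$ with
$$
-\Delta p+p=\bar y-y_d-\mu,\qquad\partial_np=0,\qquad (p+\nu(\bar u-u_d),u-\bar u)_\Gamma\ge0\quad\forall u\in U_{ad}. \tag{2.1}
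$$
There is a quasi-interpolation $\Pi_h:L^2(\Gamma)\to U_h$ that preserves $U_{ad}$, is stable in $H^1(\Gamma)$, and satisfies
$$
h\|u-\Pi_hu\|_\Gamma+\|u-\Pi_hu\|_{H^1(\Gamma)^*}\le Ch^2\|u\|_{H^1(\Gamma)}. \tag{2.2}
$$
We have $\|Su\|\le C\|u\|_{H^1(\Gamma)^*}$. By interior regularity, $\|Su\|$ controls every derivative of $Su$ on compact subsets of $\Omega$. With $\|z\|_*:=\|z\|+\|z\|_{L^\infty(K)}$,
$$
\|(S-S_h)u\|_*\le Ch^{3/2}\|u\|_\Gamma,\qquad \|Y(u)-Y_h(u)\|_*\le Ch^2L\,(1+\|u\|_{H^1(\Gamma)}). \tag{2.3}
$$
Finally, $H^2$-regularity, the $L^2$-error estimate and an inverse inequality give
$$
\|G\varphi\|_{H^2(\Omega)}+h^{-1/2}\|(G-G_h)\varphi\|_\infty\le C\|\varphi\|. \tag{2.4}
$$

### 2.2. The discretized and regularized problem.

As in the computations of [12], we choose the parameter functions $\phi=\xi=1$ and $\psi=\varepsilon^{-2}$:
$$
\left.\begin{aligned}
\min\ &J(y_h,u_h)+\tfrac1{2\varepsilon^2}\|v_h\|^2,\qquad u_h\in U_h\cap U_{ad},\quad v_h\in V_h,\\
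&y_h=Y_h(u_h)+G_hv_h,\qquad y_h+v_h\ge y_c\ \text{ in all nodes in }K.
\end{aligned}\right\}\tag{P$_h^\varepsilon$}
$$
The case $\varepsilon=0$ means $v_h=0$. If $K$ is a union of cells, the nodal constraint is the constraint of [12] with $y_c$ replaced by its interpolant. We treat only this nodal form.

By (2.2) and (2.3), $Y_h(\Pi_h\hat u)\ge y_c+c$ on $K$. Hence there is a unique solution, which we denote by $(y_h,u_h,v_h)$. Let $A_h$ be the set of nodes in $K$ with $y_h+v_h=y_c$, and put
$$w:=S(u_h-\bar u).$$
The constraints are affine, so there is a multiplier $\mu_h=\sum_{x\in A_h}m_x\delta_x$ with $m_x\ge0$. All statements below hold for every choice of it. Define $\lambda_h\in V_h$ by $(\lambda_h,z)=\langle\mu_h,z\rangle$ for $z\in V_h$. The optimality conditions are
$$
\begin{gathered}
p_h=G_h(y_h-y_d-\lambda_h),\qquad v_h=\varepsilon^2(\lambda_h-p_h),\\
(p_h+\nu(u_h-u_d),u-u_h)_\Gamma\ge0\quad\forall u\in U_h\cap U_{ad}.
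\end{gathered}\tag{2.5}
$$

**LEMMA 2.1.** *Let $0\le\varepsilon\le1$. Then $\mu_h(K)+\|y_h\|+\|p_h\|\le C$ and*
$$
\|v_h\|\le C\varepsilon^2h^{-d/2},\qquad\|v_h\|_\infty\le C\varepsilon^2h^{-d}. \tag{2.6}
$$
*If $A_h\neq\emptyset$, then*
$$
\|v_h\|\ge\varepsilon^2\big(c\,h^{-d/2}\mu_h(K)\,(\#A_h)^{-1/2}-C\big). \tag{2.7}
$$
*Moreover, every $\varphi\in L^2(\Omega)$ satisfies*
$$
|(p_h-p,\varphi)-\langle\mu-\mu_h,G\varphi\rangle|\le C\big(h^{1/2}+\|y_h-\bar y\|\big)\|\varphi\|. \tag{2.8}
$$

*Proof.* The solution minimizes the Lagrangian. Comparison with $(\Pi_h\hat u,0)$ gives $0\le J(y_h,u_h)\le C-c\mu_h(K)$, which bounds $\mu_h(K)$ and $\|y_h\|$. Next,
$$(p_h,\varphi)=(y_h-y_d,G_h\varphi)-\langle\mu_h,G_h\varphi\rangle,$$
and the analogous formula holds for $p$. With (2.4) we obtain the bound for $p_h$ and (2.8).

The eigenvalues of the mass matrix are comparable to $h^d$, so $\|\lambda_h\|^2$ is comparable to $h^{-d}\sum m_x^2$. Since $\mu_h(K)^2/\#A_h\le\sum m_x^2\le\mu_h(K)^2$, the estimates (2.6) and (2.7) follow from (2.5) and an inverse inequality. ∎

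**LEMMA 2.2.** *Let $0\le\varepsilon\le h^2$. Then $\|u_h-\bar u\|_\Gamma+\|y_h-\bar y\|\le Ch^{1/2}$ and*
$$
\tfrac\nu4\|u_h-\bar u\|_\Gamma^2+\langle\mu,w\rangle\le Ch^2L. \tag{2.9}
$$
*If $d=2$, then in addition*
$$
\|y_h+v_h-\bar y-w\|_{L^\infty(K)}\le Ch^2L. \tag{2.10}
$$

*Proof.* We have $y_h-\bar y-w=(Y_h-Y)(\bar u)+(S_h-S)(u_h-\bar u)+G_hv_h$. Thus (2.3), (2.4) and (2.6) give
$$
\|y_h-\bar y-w\|_*\le C\big(h^2L+h^{3/2}\|u_h-\bar u\|_\Gamma\big),\qquad\|v_h\|_\infty\le Ch^{4-d}. \tag{2.11}
$$
As in [12, Lemma 4.4], the control $(1-t)\Pi_h\bar u+t\Pi_h\hat u$ with $t=Ch^2L$ and zero virtual control is feasible. By (2.2) and (2.3), its cost is at most $j(\bar u)+Ch^2L$. Optimality and (2.11) yield
$$j(u_h)-j(\bar u)\le C\big(h^2L+h^{3/2}\|u_h-\bar u\|_\Gamma\big).$$
By (2.1), the left side is at least $\frac\nu2\|u_h-\bar u\|_\Gamma^2+\langle\mu,w\rangle$. Young's inequality gives (2.9).

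By (2.11), $\bar y+w-y_c\ge-Ch$ in the nodes in $K$. This function is uniformly Lipschitz, and every point of $K$ is within $Ch$ of such a node. Hence $w\ge-Ch$ on the contact set, and (2.9) gives $\|u_h-\bar u\|_\Gamma\le Ch^{1/2}$. The remaining assertions follow from (2.11). ∎

## 3. The discrete active set.

In this section we suppose the following.

**ASSUMPTION 3.1.** *There are an open set $\Omega''$ with $K\subset\Omega''\subset\subset\Omega$ and a fixed $\mathbb Z^d$-periodic triangulation $\mathcal T$ of $\mathbb R^d$ such that $\mathcal T_h$ coincides on $\Omega''$ with $h(\mathcal T+\omega)$, for some $\omega\in[0,1)^d$.*

The nodes in $\Omega''$ then lie in a fixed number of translates of $h\mathbb Z^d$.

### 3.1. Smoothness of the nodal values.

Let $\partial_h^\alpha$ denote forward difference quotients with step $h$, and put $e_h=Y_h(u_h)-\bar y$.

**LEMMA 3.2.** *Let $0\le\varepsilon\le h^2$. For every compact $K_1\subset\Omega''$ and every multi-index $\alpha$, we have $\|\partial_h^\alpha e_h\|_{L^\infty(K_1)}\le C_\alpha h^{1/2}$ for small $h$.*

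*Proof.* We use the interior estimates of [15] and [17, Theorem 5.1]. Let $B_0\subset\subset B_1\subset\subset\Omega''$ be balls, $z\in W^{2,\infty}(B_1)$ and $z_h\in V_h$. If $a(z-z_h,\chi)=0$ for all $\chi\in V_h$ supported in $B_1$, then
$$
\|z-z_h\|_{H^1(B_0)}+\|z-z_h\|_{L^\infty(B_0)}\le C\big(h\|z\|_{W^{2,\infty}(B_1)}+\|z-z_h\|_{L^2(B_1)}\big).
$$
By periodicity, this applies to $z=\partial_h^\alpha Y(u_h)$ and $z_h=\partial_h^\alpha Y_h(u_h)$, as in [15]. All interior derivatives of $Y(u_h)$ are bounded uniformly in $h$.

Let $E=Y(u_h)-Y_h(u_h)$, so that $\|E\|\le Ch^{3/2}$. The local $L^2$-norm of a difference quotient is bounded by the $H^1$-norm on a slightly larger ball. Induction on $|\alpha|$ therefore gives $\partial_h^\alpha E=O(h)$ locally in $H^1$ and in $L^\infty$. Finally, $e_h=w-E$, and the interior derivatives of $w$ are $O(h^{1/2})$ by Lemma 2.2. ∎

### 3.2. Counting the active nodes.

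An *algebraic branch at $x_0$* is an irreducible component of the germ at $x_0$ of an algebraic curve in $\mathbb C^d$.

**DEFINITION 3.3.** *The gap $\bar y-y_c$ is piecewise analytic at $x_0\in K$ if there are finitely many functions $F_i$, holomorphic near $x_0$ in $\mathbb C^d$, such that for every $x\in K$ near $x_0$ the value $(\bar y-y_c)(x)$ is one of the $F_i(x)$. A contact point $x_0$ is transcendental if the pieces $F_i$ can be chosen so that none vanishes identically on an algebraic branch at $x_0$.*

For example, let $d=2$ and let the gap be $|F|$ or $F^2$, with $F$ real analytic and $\nabla F(x_0)\ne0$. Then $x_0$ is transcendental if the curve $F=0$ is not algebraic near $x_0$.

We write $O(h^\infty)$ for quantities that are $O(h^k)$ for every $k$. The next result is proved in Appendix A.

**PROPOSITION 3.4.** *Let $\kappa>0$ and $h_n\to0$. Let $X_n$ be a finite subset of a translate of $h_n\mathbb Z^d$ with*
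$$\operatorname{diam}X_n=O(h_n^\kappa),\qquad\max_{x\in X_n}|x-x_0|\to0,\qquad\#X_n\to\infty.$$
*Let holomorphic functions $\Phi_n$ converge to $F$ uniformly on a complex neighborhood of $x_0$, and let $\max_{X_n}|\Phi_n|=O(h_n^\infty)$. Then $F$ vanishes on an algebraic branch at $x_0$.*

*If $d=2$ and $\#X_n\ge ch_n^{-\beta}$ with $0<\beta\le1$, the branch can be taken on a curve of degree at most $1/\beta$.*

**THEOREM 3.5.** *Let Assumption 3.1 hold and let $K_0\subset K$ be compact.*

*(i) Suppose that all contact points in $K_0$ are transcendental. For every $\kappa\in(0,1)$ there is an $N$ such that, for $h\le1/N$ and $0\le\varepsilon\le h^N$, every ball of radius $h^\kappa$ centered in $K_0$ contains at most $N$ active nodes. In particular, $\#(A_h\cap K_0)\le CNh^{-d\kappa}$.*

*(ii) Let $d=2$ and let $D\ge2$ be an integer. Suppose that the gap is piecewise analytic at every contact point in $K_0$, with no piece vanishing on a branch of a curve of degree less than $D$. For every $\theta>0$ there is an $N$ such that $\#(A_h\cap K_0)\le h^{-1/D-\theta}$ for $h\le1/N$ and $0\le\varepsilon\le h^N$.*

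*Proof.* If (i) fails, there are meshes with $h=h_n\le1/n$, parameters $\varepsilon_n\le h_n^n$, and sets $X_n$ of more than $n$ active nodes in balls of radius $h_n^\kappa$ centered in $K_0$.

If (ii) fails, we may assume $\theta\le1/2$ and put $\kappa=\theta/4$. Covering $K_0$ by $Ch^{-2\kappa}$ such balls, we find sets $X_n$ as before with $\#X_n\ge ch_n^{-\beta}$, where $\beta=1/D+\theta/2$.

In both cases a subsequence of the $X_n$ converges to a point $x_0\in K_0$. By (2.4) and (2.6),
$$
\bar y-y_c+e_h=-v_h-G_hv_h=O(h_n^\infty)\quad\text{on }X_n. \tag{3.1}
$$
By Lemma 3.2, $x_0$ is a contact point. We pass to a further subsequence and to a fixed proportion of each $X_n$. Then $X_n$ lies in a single translate of $h_n\mathbb Z^d$, and $\bar y-y_c=F$ on $X_n$ for a single piece $F$.

Let $\xi$ be the coordinatewise minimum of $X_n$. For $k\in\mathbb N$ consider the Newton polynomial
$$
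q_{n,k}(x)=\sum_{|\alpha|<k}\frac{\partial_h^\alpha e_h(\xi)}{\alpha!}\prod_{i=1}^d\prod_{l=0}^{\alpha_i-1}(x_i-\xi_i-lh).
$$
The difference quotients of $e_h-q_{n,k}$ of order less than $k$ vanish at $\xi$. Those of order $k$ are $O(h^{1/2})$ by Lemma 3.2. Summing $k$ times along lattice paths gives
$$|e_h-q_{n,k}|\le C_kh^{1/2+k\kappa}\quad\text{on }X_n.$$
Also $|q_{n,k}|\le C_kh^{1/2}$ on the complex unit ball around $x_0$.

Let $k_n\to\infty$ sufficiently slowly. Then $\Phi_n:=F+q_{n,k_n}$ converges to $F$ uniformly near $x_0$, and $\Phi_n=O(h_n^\infty)$ on $X_n$ by (3.1). Proposition 3.4 now contradicts the hypothesis on $F$; in case (ii) note that $1/\beta<D$. ∎

**REMARK 3.6.** The exponent $1/D$ is sharp, so transcendence cannot be dropped in (i). Let $f,g,u_d,y_d$ vanish, let $u_a<0<u_b$ and $0\in\Omega'$, and take $y_c=-(x_2-x_1^D)^2$. The continuous and discrete solutions are zero. With nodes $h\mathbb Z^2$ and $h=n^{-D}$, the points $(l/n,(l/n)^D)$ with $|l|\le cn$ are active. There are at least $ch^{-1/D}$ of them.

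### 3.3. Lower error estimates.

A single transcendental point suffices to exclude every algebraic order.

**THEOREM 3.7.** *Let Assumption 3.1 hold. Let $\Sigma$ be a connected subset of the contact set with more than one point, containing a transcendental point $x_0$. Suppose that $\mu(B(x,r))\ge cr^d$ for $x\in\Sigma$ and $0<r\le1$. Then for all $\theta>0$ and all integers $k\ge2$ there is an $N$ such that*
$$
\|\mu-\mu_h\|_{H^{-k}(\Omega)}\ge h^\theta,\qquad\|p-p_h\|\ge h^\theta\qquad\text{if }h\le1/N,\ \ 0\le\varepsilon\le h^N.
$$

*Proof.* Choose $\kappa>0$ with $\kappa(d+k)<\min\{\theta,1/2\}$. Let $N_0$ be given by Theorem 3.5(i) for $K_0=\{x_0\}$, and put $r=h^\kappa/(2N_0+2)$.

Since $\Sigma$ is connected, it contains points at the distances $r,3r,\dots,(2N_0+1)r$ from $x_0$. The open balls of radius $r$ around them are disjoint and lie in $B(x_0,h^\kappa)$. One of them, $B(x,r)$, contains no active node.

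Take $0\le\chi\in C_0^\infty(B(x,r))$ with $\chi=1$ on $B(x,r/2)$ and $\|\chi\|_{H^k(\Omega)}\le Cr^{-k}$. Then $\langle\mu-\mu_h,\chi\rangle\ge cr^d$, so $\|\mu-\mu_h\|_{H^{-k}(\Omega)}\ge cr^{d+k}$. Inserting $\varphi=\chi-\Delta\chi$ in (2.8) and using Lemma 2.2, we also get
$$\|p-p_h\|\ge cr^{d+k}-Ch^{1/2}.$$
Both assertions follow for sufficiently large $N\ge N_0$. ∎

## 4. Convergence analysis for line multipliers.

The exponent $N$ above is not explicit. We now cover the whole range $\varepsilon\le h^2$, which includes the coupling of [12, Assumption 4.9], for the following class of problems. The contact curve may be algebraic here.

**ASSUMPTION 4.1.** *Let $d=2$ and $\bar y-y_c=|F|$ on $K$, with $F$ real analytic near $K$. The zeros of $F$ in $K$ form a simple closed curve $\gamma\subset\Omega'$ of nowhere vanishing curvature, and $\nabla F\ne0$ on $\gamma$. There is a multiplier $\mu=m\,ds$ on $\gamma$ with $m$ positive and real analytic. Finally, $u_a<\bar u<u_b$ on a closed segment $\Gamma_0$ of positive length inside an edge of $\Gamma$.*

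This assumption holds throughout the section. It implies $|F|\ge c\operatorname{dist}(\cdot,\gamma)$ on $K$.

### 4.1. Auxiliary results.

**LEMMA 4.2.** *Let $b$ be real analytic on $\gamma$ and $M>0$. There are $C>0$ and $\tau\in(0,1)$ with the following property. If $\sigma$ is a signed measure on $\gamma$ with $|\sigma|(\gamma)\le M$, and if for some $\eta\in[0,1]$*
$$|\langle\sigma,S\zeta\rangle|\le\eta\|\zeta\|_{H^1(\Gamma)}\quad\forall\zeta\in H_0^1(\Gamma_0),$$
*then $|\langle\sigma,b\rangle|\le C\eta^\tau$. In particular, $\eta=0$ implies $\sigma=0$, and the multiplier of* (P) *is unique.*

*Proof.* Let $\Omega_\gamma$ be the region enclosed by $\gamma$. Solve $-\Delta z+z=0$ in $\Omega_\gamma$ with $z=b$ on $\gamma$. Since $\gamma$ and $b$ are analytic, $z$ extends to a solution in a neighborhood of $\overline{\Omega_\gamma}$, see [14]. Let $\chi\in C_0^\infty(\Omega)$ be supported there and equal to one near $\overline{\Omega_\gamma}$.

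Let $q$ solve $-\Delta q+q=\sigma$ in $\Omega$ with $\partial_nq=0$. Then $\|q\|\le C$ and
$$\langle\sigma,b\rangle=(q,(1-\Delta)(\chi z)).$$
The second factor is supported in a fixed compact set $K_1\subset\Omega\setminus\overline{\Omega_\gamma}$.

Reflection across the edge and interior regularity give $\|q\|_{H^3(\Gamma_0)}\le C$. Since $(q,\zeta)_\Gamma=\langle\sigma,S\zeta\rangle$, we have $\|q\|_{H^{-1}(\Gamma_0)}\le\eta$. By interpolation, the Cauchy data of $q$ on $\Gamma_0$ are $O(\eta^{1/2})$ in $H^{1/2}\times H^{-1/2}$.

By [1, Theorem 1.7], an $L^2$-bounded solution of the homogeneous equation in a connected domain is bounded in $L^2$ on compact subsets by a positive power of the norm of its Cauchy data on a Lipschitz boundary portion. We apply this in $\Omega$ minus a small closed neighborhood of $\overline{\Omega_\gamma}$ and obtain $\|q\|_{L^2(K_1)}\le C\eta^\tau$. This proves the estimate.

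Analytic functions are dense in $C(\gamma)$, so $\eta=0$ forces $\sigma=0$. Any two adjoint states of (P) equal $-\nu(\bar u-u_d)$ on $\Gamma_0$. The difference of their multipliers thus satisfies the hypothesis with $\eta=0$. ∎

**LEMMA 4.3.** *For $0\le\varepsilon\le h^{1/2}$ and $\zeta\in H_0^1(\Gamma_0)$,*
$$\|p_h\|_\infty\le CL,\qquad\|y_h-\bar y-w\|_*\le ChL,\tag{4.1}$$
$$\nu\|u_h-\bar u\|_\Gamma^2\le\langle\mu_h-\mu,w\rangle+ChL,\tag{4.2}$$
$$|\langle\mu_h-\mu,S\zeta\rangle|\le C\big(hL+\|u_h-\bar u\|_\Gamma\big)\|\zeta\|_{H^1(\Gamma)}.\tag{4.3}$$

*Proof.* Let $z=G_h\lambda_h$. The discrete Sobolev inequality [4] gives
$$\|z\|_\infty^2\le CL\,a(z,z)=CL\langle\mu_h,z\rangle\le CL\|z\|_\infty.$$
Now $p_h=G_h(y_h-y_d)-z$ and $G_hv_h=\varepsilon^2(z-G_hp_h)$. With (2.3) and (2.4), this proves (4.1).

Put $R=p+\nu(\bar u-u_d)$ and $R_h=p_h+\nu(u_h-u_d)$ on $\Gamma$. For $\zeta\in L^2(\Gamma)$ we have $(p_h,\zeta)_\Gamma=(y_h-y_d,S_h\zeta)-\langle\mu_h,S_h\zeta\rangle$, and likewise for $p$. Hence
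$$
(R_h-R,\zeta)_\Gamma=\nu(u_h-\bar u,\zeta)_\Gamma+(w,S\zeta)-\langle\mu_h-\mu,S\zeta\rangle+O(hL)\|\zeta\|_\Gamma. \tag{4.4}
$$
In particular $\|R_h\|_\Gamma\le C$. Testing (2.5) with $\Pi_hu$ yields
$$(R_h,u-u_h)_\Gamma\ge-Ch\|u\|_{H^1(\Gamma)}\quad\forall u\in U_{ad}\cap H^1(\Gamma).$$
The choice $u=\bar u$ and (2.1) give $(R_h-R,u_h-\bar u)_\Gamma\le Ch$. Together with (4.4), this proves (4.2).

If $\zeta\in H_0^1(\Gamma_0)$ has a sufficiently small fixed norm, we may take $u=\bar u\pm\zeta$. This gives $|(R_h,\zeta)_\Gamma|\le C(h+\|u_h-\bar u\|_\Gamma)$. Since $R=0$ on $\Gamma_0$, (4.4) and scaling prove (4.3). ∎

We parametrize $\gamma$ by arc length and denote its unit normal by $n(s)$.

**LEMMA 4.4.** *Let $0<\delta\le h\le\ell$ with $\ell$ small, and let $I$ be an interval of length $\ell$. The set of $\omega\in[0,1)^2$ for which $h(\mathbb Z^2+\omega)$ misses the strip $\{\gamma(s)+tn(s):s\in I,\ |t|\le\delta\}$ has measure at most $Ch^2/(\ell^2\delta)$.*

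*Proof.* Fix $0\le\rho\in C_0^\infty(-\frac12,\frac12)$ with $\rho\not\equiv0$, and let $s_0$ be the midpoint of $I$. Define
$$\chi(\gamma(s)+tn(s))=\rho\Big(\frac{s-s_0}\ell\Big)\rho\Big(\frac t\delta\Big),\qquad Z(\omega)=\sum_{k\in\mathbb Z^2}\chi(h(k+\omega)).$$
The curves $t=\text{const}$ have curvature bounded away from zero. By van der Corput's lemma [18, Chapter VIII], the Fourier transform of a density $A$ on such a curve is at most $C|\xi|^{-1/2}(\|A\|_{L^\infty}+\|A'\|_{L^1})$. We apply this to $\chi$ and to $\nabla\chi$ and integrate in $t$. The result is
$$|\hat\chi(\xi)|\le C|\xi|^{-1/2}\min\{\delta,|\xi|^{-1}\}.$$
The mean of $Z$ is at least $c\ell\delta h^{-2}$. By Parseval's identity, its variance is
$$
h^{-4}\sum_{k\ne0}|\hat\chi(2\pi k/h)|^2\le Ch^{-4}\sum_{k\ne0}\frac h{|k|}\min\Big\{\delta^2,\frac{h^2}{|k|^2}\Big\}\le C\delta h^{-2}.
$$
Chebyshev's inequality bounds the measure of $\{Z=0\}$ as claimed. ∎

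### 4.2. Weak regularization.

**THEOREM 4.5.** *Let Assumption 4.1 hold and let $0\le\varepsilon\le h^2$.*

*(i) As $h\to0$, $\mu_h\to\mu$ weakly-$*$ and $\|p-p_h\|\to0$, uniformly in $\varepsilon$.*

*(ii) For almost every $\omega\in[0,1)^2$ there is an $i_0$ with the following property. If $h=2^{-i}$ with $i\ge i_0$, and if Assumption 3.1 holds with this $\omega$, then*
$$\#A_h\le L^7,\qquad\|u_h-\bar u\|_\Gamma\le ChL^{9/4},\qquad\|p-p_h\|\ge cL^{-14},$$
$$c\,\varepsilon^2h^{-1}L^{-7/2}\le\|v_h\|\le C\varepsilon^2h^{-1}.\tag{4.5}$$

*Proof.* By (2.10),
$$
|F|+w\ge-Ch^2L\ \text{ in the nodes in }K,\qquad|F|+w\le Ch^2L\ \text{ on }A_h. \tag{4.6}
$$
By Lemma 2.2, $w$ and $\nabla w$ are $O(h^{1/2})$ on the convex hull of $K$.

(i) By (4.6), every weak-$*$ limit of the bounded measures $\mu_h$ is supported on $\gamma$. By (4.3) and Lemma 4.2, it equals $\mu$. Since $G:L^2(\Omega)\to C(K)$ is compact, (2.8) gives $\|p-p_h\|\to0$.

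(ii) The function $w$ solves $-\Delta w+w=0$ and is bounded in $L^2(\Omega)$. By interior analyticity, $w\circ\gamma$ extends holomorphically to a fixed strip around the real axis, with a uniform bound. Truncating its Fourier series gives a trigonometric polynomial $T$ of degree at most $CL$ with $|w\circ\gamma-T|\le h^2$.

Put $\delta=h^2L^{9/2}$. Divide $\gamma$ into equal arcs of length $\ell\in[c_0/(2L),c_0/L]$, with $c_0$ fixed below. By Lemma 4.4, each arc has a node within distance $\delta$, unless $\omega$ lies in a set of measure at most $Ch^2/(\ell^3\delta)\le CL^{-3/2}$.

Outside this set, (4.6) shows that each arc contains a point with $T\ge-C\delta$. Let $T_-=\max\{-T,0\}$. Bernstein's inequality gives
$$\|T_-\|_{L^1}\le C\delta+\ell\|T'\|_{L^1}\le C\delta+Cc_0\|T\|_{L^1}.$$
By (2.9), $\int Tm\,ds\le Ch^2L$. Consequently,
$$
(\min m)\|T\|_{L^1}\le\int Tm\,ds+2\int T_-m\,ds\le C\delta+Cc_0\|T\|_{L^1}.
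$$
The constants in the last two displays do not depend on $c_0$. For small $c_0$ we obtain $\|T\|_{L^1}\le C\delta$. Hence $|\langle\mu,w\rangle|\le C\delta$, and (2.9) gives the estimate for the control.

Since $T$ has at most $CL$ Fourier coefficients, we also get $|w|\le CL\delta$ on $\gamma$. For $x\in A_h$, (4.6) yields
$$c\operatorname{dist}(x,\gamma)\le CL\delta+Ch^{1/2}\operatorname{dist}(x,\gamma).$$
So all active nodes lie within $CL\delta$ of $\gamma$. The number of nodes in this fixed strip has mean at most $CL\delta h^{-2}=CL^{11/2}$ with respect to $\omega$. It exceeds $L^7$ only on a set of measure at most $CL^{-3/2}$.

Both exceptional sets are independent of $\varepsilon$. Their measures are summable because $L=i\log2$. The Borel–Cantelli lemma thus gives $\#A_h\le L^7$ and the control estimate for almost every $\omega$ and all large $i$.

By (i), $\mu_h(K)\to\mu(K)>0$, so (4.5) follows from (2.6) and (2.7). Finally, with $r=cL^{-7}$ there are more than $L^7$ disjoint discs of radius $r$ centered on $\gamma$. One of them contains no active node. A scaled bump function $\chi$ in this disc satisfies $\langle\mu-\mu_h,\chi\rangle\ge cr$ and $\|\chi\|_{H^2(\Omega)}\le C/r$. Now (2.8) gives $\|p-p_h\|\ge cr^2-Ch^{1/2}$. ∎

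### 4.3. Strong regularization.

For $\varepsilon=h^{1/2}$, the regularization spreads the multiplier over a layer that the mesh resolves. This removes the obstruction.

**THEOREM 4.6.** *Let Assumption 4.1 hold and let $\varepsilon=h^{1/2}$. There is a $\theta>0$ such that, on all meshes satisfying Assumption 1.2,*
$$\|p-p_h\|+\|\mu-\mu_h\|_{H^{-2}(\Omega)}\le Ch^\theta.$$

*Proof.* *Step 1: a comparison density.* Choose a smooth positive function $b$ on $\bar\Omega$ with $b^2=m|\nabla F|$ on $\gamma$. Then $b|_\gamma$ is analytic. Set
$$\tilde\lambda=\varepsilon^{-2}(\varepsilon b-|F|)_+\ \text{ on }K,\qquad\tilde\lambda=0\ \text{ elsewhere}.$$
This function is supported in a strip of width $O(\varepsilon)$ around $\gamma$, and $\varepsilon^2\tilde\lambda$ is uniformly Lipschitz. At $\gamma(s)+tn(s)$ it differs by $O(1)$ from $\varepsilon^{-2}\big(\varepsilon b(\gamma(s))-|\nabla F(\gamma(s))||t|\big)_+$, whose integral over $t$ is $m(\gamma(s))$. Therefore
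$$|\langle\tilde\lambda-\mu,\varphi\rangle|\le C\varepsilon\|\varphi\|_{C^{0,1}(K)}.\tag{4.7}$$
The $L^2$-projection onto $V_h$ is stable in $L^\infty$ on quasi-uniform meshes [7]. Hence
$$|(\lambda_h,\varphi)-\langle\mu_h,\varphi\rangle|\le Ch\|\varphi\|_{C^{0,1}(\bar\Omega)}.\tag{4.8}$$

*Step 2: an energy estimate.* By (2.5) and (4.1), the function $z=|F|+w+\varepsilon^2\lambda_h$ differs from $y_h+v_h-y_c$ by $O(hL)$ on $K$. Thus $z\le ChL$ on $A_h$. Cells meeting $\operatorname{supp}\tilde\lambda$ lie in $K$, and $y_c$ is Lipschitz, so $z\ge-ChL$ on this support. It follows that $\langle\mu_h-\tilde\lambda,z\rangle\le ChL$.

By (4.8),
$$\langle\mu_h-\tilde\lambda,\varepsilon^2\lambda_h\rangle=\varepsilon^2\|\lambda_h-\tilde\lambda\|^2+\langle\mu_h-\tilde\lambda,\varepsilon^2\tilde\lambda\rangle+O(h).$$
Moreover, $|F|+\varepsilon^2\tilde\lambda=\varepsilon b+(|F|-\varepsilon b)_+$ on $K$, and the last term vanishes on $\operatorname{supp}\tilde\lambda$. Using (4.2), (4.7), $\|w\|_{C^{0,1}(K)}\le C\|u_h-\bar u\|_\Gamma$ and $h=\varepsilon^2$, we arrive at
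$$
\varepsilon^2\|\lambda_h-\tilde\lambda\|^2+\langle\mu_h,(|F|-\varepsilon b)_+\rangle+\tfrac\nu2\|u_h-\bar u\|_\Gamma^2\le C\varepsilon^2L+\varepsilon|\langle\mu_h-\mu,b\rangle|. \tag{4.9}
$$

*Step 3: improving the right side.* The right side of (4.9) is at most $C\varepsilon$. Hence $\|u_h-\bar u\|_\Gamma\le C\varepsilon^{1/2}$ and $\langle\mu_h,\operatorname{dist}(\cdot,\gamma)\rangle\le C\varepsilon$.

Move each atom of $\mu_h$ to a nearest point of $\gamma$, and call the resulting measure $\mu_h'$. Then $|\langle\mu_h-\mu_h',\varphi\rangle|\le C\varepsilon\|\varphi\|_{C^{0,1}(K)}$. By (4.3), Lemma 4.2 applies to $\sigma=\mu_h'-\mu$ with $\eta=C\varepsilon^{1/2}$. So the right side of (4.9) is in fact at most $C\varepsilon^{1+\tau/2}$.

*Step 4: conclusion.* Take a cut-off function $0\le\chi\le1$ that equals one on $\{x\in K:|F|\le2\varepsilon\max b\}$, has Lipschitz constant at most $C/\varepsilon$, and has support of area $O(\varepsilon)$. By (4.9) and Step 3,
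$$\langle\mu_h,1-\chi\rangle\le C\varepsilon^{\tau/2},\qquad\|\lambda_h-\tilde\lambda\|\,\|\chi\|\le C\varepsilon^{\tau/4}.$$
For $\|\varphi\|_{C^{0,1}(\bar\Omega)}\le1$, (4.7) and (4.8) now give
$$
\langle\mu_h-\mu,\varphi\rangle=\langle\mu_h,(1-\chi)\varphi\rangle+(\lambda_h-\tilde\lambda,\chi\varphi)+O(h/\varepsilon+\varepsilon)=O(\varepsilon^{\tau/4}).
$$
For $t\in(0,1)$, a function in the unit ball of $C^{0,1/2}(\bar\Omega)$ is within $Ct$ of a function with Lipschitz norm at most $C/t$. With $t=\varepsilon^{\tau/8}$ we get
$$|\langle\mu_h-\mu,\varphi\rangle|\le C\varepsilon^{\tau/8}\|\varphi\|_{C^{0,1/2}(\bar\Omega)}.$$
Finally, $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$, and $\|y_h-\bar y\|\le C\varepsilon^{1/2}$ by (4.1). The assertion follows from (2.8) with $\theta=\tau/16$. ∎

## 5. The numerical example.

In [12, Section 6], $\Omega=(0,1)^2$, $\Omega'=(0.25,0.75)^2$, and the data are constructed so that
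$$
\bar y=\sin(\pi x_1)\sin(\pi x_2),\qquad\bar y-y_c=|F|,\quad F=\bar y-0.9,\qquad\mu=0.1\,|\nabla\bar y|\,ds\ \text{ on }\gamma=\{F=0\}.
$$
The control $\bar u$ is the projection of $\partial_n\bar y$ onto $[-3,-0.4]$.

Our assumptions are satisfied. The control $\hat u\equiv u_b$ is a Slater point by the strong maximum principle. The control bounds are inactive on a segment. The Hessian of $\log\bar y$ is negative definite, so $\gamma$ is a regular closed curve of positive curvature. It lies in $\Omega'$ because $\bar y\le\sin(\pi/4)$ outside $\Omega'$.

All contact points are transcendental. Otherwise the entire function $F$ would vanish on an algebraic branch, and hence on a whole irreducible algebraic curve. Some coordinate is nonconstant on that curve and omits only finitely many values there. But $F=-0.9$ whenever a coordinate is an integer.

The computations in [12] use $\varepsilon\sim h^3$. Estimate (2.6) then gives $\|v_h\|\le Ch^5$ on every quasi-uniform mesh. An even distribution of $\mu_h$ over about $1/h$ nodes would give the order $5.5$. By (4.5), the order is exactly five for almost every translation of the dyadic meshes. From [12, Table 6.1] one computes:

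| $h$ | $2^{-6}$ | $2^{-7}$ | $2^{-8}$ | $2^{-9}$ | $2^{-10}$ |
|---|---|---|---|---|---|
| $h\,\varepsilon^{-2}\lVert v_h\rVert$ | 0.100 | 0.100 | 0.101 | 0.099 | 0.099 |

By the proof of Lemma 2.1, this quantity is comparable to $(\sum m_x^2)^{1/2}$, up to $O(h)$. The published data thus indicate that a fixed share of the line measure stays in single nodes as the mesh is refined.

**REMARK 5.1.** For one prescribed translation, such as $\omega=0$, and $\varepsilon\sim h^3$, we have proved only the upper bound for $\|v_h\|$. Our lower bounds for every translation require $\varepsilon\le h^N$, with $N$ depending on $\theta$. In that range, which includes the unregularized problem, Theorems 3.5, 3.7 and 4.5(i) together with (2.7) give (1.1) and $\|v_h\|\ge\varepsilon^2h^{-1+\theta}$ for this example.

## Appendix A. Proof of Proposition 3.4.

We may assume $x_0=0$ and $F\not\equiv0$. Let $\mathcal O_d$ be the ring of holomorphic germs at $0\in\mathbb C^d$. Let $\mathfrak J\subset\mathcal O_d$ consist of the germs that are uniform limits, on some neighborhood of $0$, of holomorphic functions $\Psi_n$ with $\max_{X_n}|\Psi_n|=O(h_n^\infty)$.

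This is a proper ideal containing $F$. It can only grow when we pass to a subsequence or to nonempty subsets of the $X_n$. Let $k\le d-1$ be the dimension of its zero germ $V(\mathfrak J)$.

**LEMMA A.1.** *There are linear coordinates $(z',z'')\in\mathbb C^k\times\mathbb C^{d-k}$, an integer $M$, a polydisc $U'\subset\mathbb C^k$ around $0$, and a submultiplicative norm $\|\cdot\|_\rho$ on polynomials with the following property. For large $n$, every polynomial $P$ satisfies*
$$
P=\sum_{\beta\in\{0,\dots,M-1\}^{d-k}}R_\beta(z')\,(z'')^\beta+O(h_n^\infty)\|P\|_\rho\quad\text{on }X_n,
$$
*where the $R_\beta$ are holomorphic on $U'$ and bounded there by $C\|P\|_\rho$. For $k=0$ they are constants.*

*Proof.* By Noether normalization, $\mathcal O_d/\mathfrak J$ is finite over $\mathcal O_k$ in suitable linear coordinates. Hence $\mathfrak J$ contains Weierstrass polynomials
$$W_i=z_i^M+\sum_{l<M}c_{il}(z')z_i^l,\qquad c_{il}(0)=0,\qquad i=k+1,\dots,d.$$
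Let $W_{i,n}\to W_i$ be sequences as in the definition of $\mathfrak J$.

Put $\|\sum c_\alpha z^\alpha\|_\rho=\sum|c_\alpha|\rho^\alpha$, with radius $\rho_1$ for the variables $z'$ and $\rho_2$ for $z''$. First choose $\rho_2$ small, and then $\rho_1\le\rho_2$ much smaller. For large $n$ we then have $\|W_{i,n}-z_i^M\|_\rho\le\rho_2^M/2$.

By sorting monomials, every series $P$ of finite norm splits as $P=R+\sum_iQ_iz_i^M$. Here $R$ has degree less than $M$ in each variable of $z''$, and
$$\|R\|_\rho+\rho_2^M\sum_i\|Q_i\|_\rho=\|P\|_\rho.$$
Replacing $z_i^M$ by $W_{i,n}$ leaves a remainder of norm at most $\|P\|_\rho/2$. Iteration gives
$$P=R+\sum_iQ_iW_{i,n},\qquad\|R\|_\rho+\rho_2^M\sum_i\|Q_i\|_\rho\le2\|P\|_\rho,$$
with $R$ of the same form. Evaluation on $X_n$ proves the lemma. ∎

**LEMMA A.2.** *We have $k\ge1$.*

*Proof.* Suppose $k=0$, and choose $M^d+1$ points of $X_n$. They are bounded and $h_n$-separated. Products of affine functions therefore provide Lagrange polynomials for them with norms $O(h_n^{-M^d})$. The matrix of their values is the identity. By Lemma A.1, it differs by $O(h_n^\infty)$ from a matrix of rank at most $M^d$. This is impossible for large $n$. ∎

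**LEMMA A.3.** *Let $x_I$ be any $k+1$ of the original coordinates. There is a $D$ such that, for large $n$, a nonzero polynomial $P_{I,n}(x_I)$ of degree at most $D$ vanishes on $X_n$.*

*Proof.* There are $\ell=\binom{D+k+1}{k+1}$ monomials $x_I^\alpha$ of degree at most $D$. For $x^1,\dots,x^\ell\in X_n$, consider
$$\mathcal D=\det\big((x_I^i)^\alpha\big)_{i,\alpha}.$$
A translation acts on these monomials by a unitriangular matrix, so it does not change $\mathcal D$. Hence $\mathcal D$ is an integer multiple of $h_n^{\sum|\alpha|}$. Thus either $\mathcal D=0$ or $|\mathcal D|\ge h_n^{\ell D}$.

Put $T=\lfloor(\ell/(2M^d))^{1/k}\rfloor$. Since $\ell$ grows like $D^{k+1}$, we can fix $D$ with $\kappa T>2D$. Apply Lemma A.1 to each monomial, and replace each $R_\beta$ by its Taylor polynomial of degree less than $T$ at $z'(x^1)$. The matrix becomes the sum of a bounded matrix of rank at most $M^dT^k\le\ell/2$ and a matrix with entries $O(h_n^{\kappa T})$. By multilinearity,
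$$|\mathcal D|\le Ch_n^{\kappa T\ell/2}<h_n^{\ell D}$$
for large $n$, uniformly in the chosen points. So all these determinants vanish, and the monomials are linearly dependent on $X_n$. ∎

*Proof of Proposition 3.4.* Pass to a subsequence for which $k$ is minimal. Further subsequences then have the same $k$. Normalize the coefficient vectors of the $P_{I,n}$. Along a subsequence, they converge for every $I$ to nonzero polynomials $P_I(x_I)\in\mathfrak J$.

Let $\mathcal Y\subset\mathbb C^d$ be the common zero set of the $P_I$. On each of its irreducible components, any $k+1$ coordinates are algebraically dependent. Hence $\dim\mathcal Y\le k$. For a generic linear subspace $\Lambda$ of codimension $k-1$, the algebraic set $\mathcal Y\cap\Lambda$ has dimension at most one. It contains the germ $V(\mathfrak J)\cap\Lambda$, which has dimension at least one. Thus $V(\mathfrak J)$ contains an algebraic branch, and $F\in\mathfrak J$ vanishes on it.

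Now let $d=2$ and $\#X_n\ge ch_n^{-\beta}$. Then $k=1$, and by Lemma A.3 the set $X_n$ lies on a curve of degree at most $D$. Some irreducible factor $Q_n$ of its equation vanishes on a set $X_n'\subset X_n$ with $\#X_n'\ge\#X_n/D$. Along a subsequence, the degree $D'$ of $Q_n$ is constant. For large $n$, $Q_n$ is a multiple of a real polynomial, since otherwise Bézout's theorem would bound the number of its real zeros.

By [3], an absolutely irreducible plane curve of degree $D'\ge2$ has at most $C(D',\eta)H^{1/D'+\eta}$ integer points in a square of side $H\ge1$, for every $\eta>0$. The constant does not depend on the coefficients. After translation and scaling by $1/h_n$, this forces $D'\le1/\beta$. The same inequality is trivial for $D'=1$.

A limit $Q\ne0$ of the normalized $Q_n$ has degree at most $1/\beta$. Both $Q$ and $F$ belong to the ideal associated with the sets $X_n'$. By Lemma A.2, its zero germ has positive dimension. Hence $F$ vanishes on a branch of the curve $Q=0$. ∎
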